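# $P$-split closures: The exact rate at which $P$-split formulations converge to the convex hull

Claude

*Autonomous unpublished manuscript*

## Abstract

A $P$-split formulation of a disjunctive constraint partitions the $n$ variables into $P$ blocks and convexifies the disjunction in the space of block sums. With a fixed partition, reaching the convex hull can require $P=n$. We study the *$P$-split closure*, the intersection of these relaxations over all partitions into at most $P$ blocks, with linking constraints allowed between any constraints of the disjunction. For linear disjunctions over the unit box, we prove that the worst-case $\ell_\infty$ distance from this closure to the convex hull is exactly $(P-1)^{P-1}/P^P$. The bound does not depend on the numbers of variables, constraints or disjuncts. With $k$ disjuncts the closure equals the convex hull at $P=k$, and in general no earlier. With only the linking constraints proposed previously, the worst-case distance is $1$ for every $P$. Finally, for a linear model with $N$ disjunctions of $k$ terms each, one partition per disjunction attains the convex hull bound with at most $n+2kN$ blocks in total.

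## 1 Introduction

A disjunctive constraint requires a point to lie in one of several convex sets. The big-M formulation of such a constraint is small but often weak. The extended formulation of Balas [2, 3] describes the convex hull, but it copies every variable for every disjunct.

Kronqvist, Misener and Tsay [8, 9] introduced $P$-split formulations to fill the space between the two. The variables are partitioned into $P$ blocks, each constraint is written as a sum of $P$ block sums, and only the block sums are copied. For linear disjunctions over a box, refining the partition never weakens the relaxation, and $P=n$ gives the convex hull [9, Theorems 4 and 5]. The relaxation can be tightened by *linking constraints*, which bound combinations of the sums belonging to one block [9, Section 4.1]. These results order the levels of the hierarchy, but they do not say how strong an intermediate level is.

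A formulation with small $P$ could be weak for two reasons. Perhaps $P$ blocks are too few to express the convex hull, or perhaps they are enough and different points need different partitions. To separate the two, we ask: *how far from the convex hull can a point be if no $P$-split formulation cuts it off?* We call the set of such points the $P$-split closure. It is unrelated to the split closure of cutting-plane theory.

This paper answers the question exactly. We allow linking constraints to have arbitrary weights and to involve different disjuncts. Over all linear disjunctions in the unit box, the supremum of the $\ell_\infty$ distance from the closure to the convex hull is then

$$
\varepsilon_P:=\frac{(P-1)^{P-1}}{P^P}=\max_{0\le p\le1}p(1-p)^{P-1}\qquad(0^0:=1).
$$

Thus $\varepsilon_2=1/4$, $\varepsilon_3=4/27$, $\varepsilon_8<0.05$, and $\varepsilon_P\sim1/(\mathrm eP)$. With $k$ disjuncts, a point at a larger distance is cut off by a formulation with at most $kP$ linking constraints. The matching lower bound holds with all linking constraints present and a single constraint per disjunct.

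Related work includes convex hull descriptions indexed by subsets of the variables, for on/off constraints [7] and ReLU neurons [1]. Tsay et al. [14] observed that a partition selects some of the ReLU inequalities; see also [9, Theorem 3]. Exactness of the 2-split closure for a ReLU neuron is implicit in their observation. Taking each coefficient of a cut from one of the disjuncts goes back to Balas [2], and Anderson et al. [1] use such cuts for maxima of affine functions over a box. Our exactness result at $P=k$ adapts that idea. Qu and Lee give conditions under which big-M lifting describes the convex hull [11]. They also show that cuts with coefficients from two disjuncts need not suffice for generalized cross polytopes [12]. Conforti, Di Summa and Faenza [5] give lower bounds on the number of additional variables in exact and approximate formulations of a union. Dey, Molinaro and Wang [6] measure the closure of sparse cuts by a distance, with bounds that depend on the dimension. We know of no earlier bound on the distance from an intermediate level of the $P$-split hierarchy to the convex hull.

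Section 2 fixes the setting. Section 3 proves the upper bound and determines when the closure is exact. Section 4 proves the lower bound and shows that the wider class of linking constraints is needed. Section 5 treats convex separable constraints. Section 6 discusses how to find the partitions, and shows that few blocks suffice for a whole model once the objective is fixed.

## 2 Background

We consider disjunctions

$$
\bigvee_{l\in\mathcal D}\begin{bmatrix}A^lx\le b^l\\ x\in\mathcal X\end{bmatrix},\qquad \mathcal D=\{1,\dots,k\},\tag{1}
$$

and write $F_l$ for the feasible set of disjunct $l$.

**Assumption 1.** $\mathcal X=[0,1]^n$, and every $F_l$ is nonempty.

Any box can be rescaled to this one, so distances are fractions of the variable ranges. Let $\Delta=\{\lambda\in\mathbb R^k_+:\sum_l\lambda_l=1\}$. The relaxed convex hull formulation [3] projects onto

$$
H=\{(x,\lambda):\lambda\in\Delta,\ x\in H(\lambda)\},\qquad H(\lambda)=\sum_{l\in\mathcal D}\lambda_lF_l .
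$$

**Definition 1.** The *error* of $(x,\lambda)\in\mathcal X\times\Delta$ is $\delta(x,\lambda)=\min_{z\in H(\lambda)}\|x-z\|_\infty$.

The error is at least the distance from $x$ to $\operatorname{conv}\bigcup_lF_l$. We prove upper bounds for the error and matching lower bounds for this smaller distance, so the main result holds for both measures.

Stack the constraints of all disjuncts into $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $a_i$ be column $i$ of $A$. For $\nu\in\mathbb R^m$, let $\nu^l$ be the subvector on the rows of disjunct $l$. Let $Y_l$ be the set of nonnegative vectors in $\mathbb R^m$ supported on those rows. We write $t_+=\max\{t,0\}$ and $\mathbf e_i$ for a unit vector.

For a partition $\pi=\{\mathcal I_1,\dots,\mathcal I_P\}$ of the variables, the relaxed $P$-split formulation is

$$
\begin{aligned}
&\alpha_s=\sum_{i\in\mathcal I_s}a_ix_i,\qquad \alpha_s=\sum_{d\in\mathcal D}\nu_{s,d}&&\forall s,\\
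&\sum_{s}\nu^d_{s,d}\le b^d\lambda_d&&\forall d,\\
&\rho^\top\nu_{s,d}\le U_s(\rho)\,\lambda_d&&\forall s,d,\ \forall\rho\in\mathcal W_{s,d},\\
&x\in\mathcal X,\quad\lambda\in\Delta,\quad\alpha_s,\nu_{s,d}\in\mathbb R^m.
\end{aligned}\tag{2}
$$

Here $U_s(\rho)=\sum_{i\in\mathcal I_s}(\rho^\top a_i)_+$ is the maximum of $\rho^\top\alpha_s$ over $\mathcal X$. Each set $\mathcal W_{s,d}$ contains the vectors $\pm\mathbf e_q$, which give the bounds on the auxiliary variables. With only these vectors and binary $\lambda$, (2) is the formulation of [9, Section 4], with the equations permitted there for affine sums.

Every further $\rho$ gives a linking constraint. Those used in [9] have $\rho=\pm\mathbf e_q\pm\mathbf e_{q'}$ for two rows of the same disjunct. We allow any $\rho\in\mathbb R^m$, which requires no new variables.

## 3 Closures between big-M and convex hull

**Definition 2.** Let $R(\pi)$ be the projection of (2) onto $(x,\lambda)$ when $\mathcal W_{s,d}=\mathbb R^m$ for all $s,d$. The *$P$-split closure* $C_P$ is the intersection of the sets $R(\pi)$ over all partitions with at most $P$ blocks.

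Lemma 1 produces points of $R(\pi)$, and Lemma 2 produces valid inequalities.

**Lemma 1.** *Let $x\in\mathcal X$, $\lambda\in\Delta$ and $z\in H(\lambda)$. If $\sum_{i\in\mathcal I_s}a_i(x_i-z_i)=0$ for every block of $\pi$, then $(x,\lambda)\in R(\pi)$.*

*Proof.* Write $z=\sum_d\lambda_dz^d$ with $z^d\in F_d$, and take $\nu_{s,d}=\lambda_d\sum_{i\in\mathcal I_s}a_iz^d_i$. All constraints of (2) hold. ∎

In particular, $C_1\supseteq C_2\supseteq\dots\supseteq H$.

**Remark 1.** The solution in Lemma 1 comes from actual points of the disjuncts. It stays feasible if any valid inequalities in the $\alpha$-variables are added to the disjuncts, such as the local bounds of [9, Section 6].

Given multipliers $y^d\in Y_d$ for $d\in\mathcal D$, define

$$
v^d=A^\top y^d,\qquad M_d(c)=b^\top y^d+\sum_{i=1}^n(c_i-v^d_i)_+\quad(c\in\mathbb R^n).
$$

By linear programming duality,

$$
\max_{z\in F_d}c^\top z=\min_{y^d\in Y_d}M_d(c).\tag{3}
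$$

**Lemma 2.** *Fix $y^d\in Y_d$ for all $d$, and $c\in\mathbb R^n$. Suppose each block has a vector $\rho_s\in\mathbb R^m$ such that $c_i=\rho_s^\top a_i$ for all $i\in\mathcal I_s$ with $a_i\ne0$. If $\rho_s-y^d\in\mathcal W_{s,d}$ for all $s,d$, then (2) implies*

$$
c^\top x\le\sum_{d\in\mathcal D}M_d(c)\,\lambda_d.\tag{4}
$$

*Proof.* For each $d$, the second and third lines of (2) give

$$
\sum_s\rho_s^\top\nu_{s,d}=(y^d)^\top\sum_s\nu_{s,d}+\sum_s(\rho_s-y^d)^\top\nu_{s,d}
\le\lambda_d\Big(b^\top y^d+\sum_{i:\,a_i\neq0}(c_i-v_i^d)_+\Big).
$$

Summed over $d$, the left-hand sides equal $\sum_{i:\,a_i\ne0}c_ix_i$. If $a_i=0$, then $v_i^d=0$ for all $d$, and we add the inequality $c_ix_i\le(c_i)_+$. ∎

### Illustrative example

For $n\ge2$, consider

$$
\begin{bmatrix}\sum_{i=1}^n i\,x_i\le0\\ x\in[0,1]^n\end{bmatrix}\ \vee\ \begin{bmatrix}\sum_{i=1}^n i\,x_i\ge0\\ x\in[0,1]^n\end{bmatrix}.\tag{ex-1}
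$$

Here $F_1=\{0\}$ and $F_2=\mathcal X$, so $H(\lambda)=[0,\lambda_2]^n$. A partition with fewer than $n$ blocks puts two indices $i<j$ together. By Lemma 1 with $z=\frac12\mathbf 1$, its relaxation contains

$$
x=\tfrac12\mathbf 1+\tfrac12\mathbf e_i-\tfrac{i}{2j}\mathbf e_j,\qquad\lambda=(\tfrac12,\tfrac12).
$$

This point has error $1/2$, so no single partition with $P<n$ is accurate. However, the partition into $\{i\}$ and its complement implies $x_i\le\lambda_2$, by Lemma 2 with $y^1=\mathbf e_1$, $y^2=0$ and $c=i\,\mathbf e_i$. Hence $C_2=H$.

### 3.1 Distance from the closure to the convex hull

To bound the error in general, we start from a deepest cut and sample $P-1$ disjuncts according to $\lambda$. Each coefficient of the cut is then replaced by zero or by a coefficient from a sampled disjunct, which sorts the variables into $P$ blocks. The sampling is in the spirit of Maurey's empirical method [10], but each coordinate keeps its best sample instead of an average. Lemma 3 bounds the loss in one coordinate.

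**Lemma 3.** *Let $\xi\in[0,1]$, let $V$ be a real random variable with finite support, and let $f(t)=\xi t-\mathbb E(t-V)_+$.*

*(i) The function $f$ attains its maximum over $\mathbb R$ at a point of the support of $V$.*

*(ii) If $V_1,\dots,V_{P-1}$ are independent copies of $V$, then for every $c\in\mathbb R$,*

$$
\mathbb E\max\{f(0),f(V_1),\dots,f(V_{P-1})\}\ge f(c)-\varepsilon_P|c| .
$$

*Proof.* The function $f$ is concave and piecewise linear, with right derivative $p(t)=\xi-\Pr(V\le t)$. Its breakpoints form the support of $V$. Its slope is $\xi\ge0$ to the left of the support and $\xi-1\le0$ to the right. This proves (i).

For (ii), first let $c\ge0$. If $p(0)\le0$, then $f(0)\ge f(c)$ and we are done. Otherwise, let $t^*>0$ be the smallest point with $p(t^*)\le0$. It maximizes $f$, and for $0\le t<t^*$,

$$
\Pr(t<V\le t^*)=p(t)-p(t^*)\ge p(t)>0 .
$$

Let $Z$ be the largest of $0$ and those $V_j$ that are at most $t^*$. For $0\le t<t^*$ we have $\Pr(Z>t)\ge1-(1-p(t))^{P-1}$, and therefore

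$$
p(t)\Pr(Z>t)\ge\max\{0,\ p(t)-\varepsilon_P\}.
$$

With $c'=\min\{c,t^*\}$, it follows that

$$
\mathbb Ef(Z)=f(0)+\int_0^{t^*}p(t)\Pr(Z>t)\,dt\ge f(0)+\int_0^{c'}\big(p(t)-\varepsilon_P\big)dt=f(c')-\varepsilon_Pc' .
$$

Since $f(c')\ge f(c)$ and $c'\le c$, the claim follows.

For $c<0$, let $\tilde f$ be the function defined by $1-\xi$ and $-V$. The identity $(V-t)_+=(t-V)_++V-t$ gives $\tilde f(-t)=f(t)-\mathbb EV$. Apply the first case to $\tilde f$ and $-c$. ∎

The loss in (ii) is proportional to $|c|$, however large the values of $V$ are. This is why the data of the disjunction do not appear in Theorem 1.

**Theorem 1.** *Every $(x,\lambda)\in C_P$ satisfies $\delta(x,\lambda)\le\varepsilon_P$. More precisely, a point of $\mathcal X\times\Delta$ with error greater than $\varepsilon_P$ is cut off by a formulation (2) with at most $P$ blocks and at most $kP$ linking constraints.*

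*Proof.* Fix $(x,\lambda)\in\mathcal X\times\Delta$. The dual formula for the distance to a compact convex set gives $c\in\mathbb R^n$ with $\|c\|_1\le1$ and

$$
\delta(x,\lambda)=c^\top x-\sum_d\lambda_d\max_{z\in F_d}c^\top z .
$$

Choose multipliers $y^d$ attaining (3) for this $c$, and keep them fixed. For a coefficient vector $u$, the violation of (4) is

$$
\Phi(u):=u^\top x-\sum_d\lambda_dM_d(u)=\sum_{i=1}^nf_i(u_i)-\sum_d\lambda_d\,b^\top y^d,\tag{5}
$$

where $f_i(t)=x_it-\sum_d\lambda_d(t-v_i^d)_+$. By construction, $\Phi(c)=\delta(x,\lambda)$.

Draw $l_1,\dots,l_{P-1}\in\mathcal D$ independently with distribution $\lambda$. Set $\rho_s=y^{l_s}$ for $s<P$, and $\rho_P=0$. Put variable $i$ in a block $s$ that maximizes $f_i(\rho_s^\top a_i)$, and set $u_i=\rho_s^\top a_i$.

Apply Lemma 3(ii) with $\xi=x_i$ and with $V$ equal to $v_i^d$ with probability $\lambda_d$. It gives $\mathbb Ef_i(u_i)\ge f_i(c_i)-\varepsilon_P|c_i|$. Summing over $i$,

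$$
\mathbb E\,\Phi(u)\ge\Phi(c)-\varepsilon_P\|c\|_1\ge\delta(x,\lambda)-\varepsilon_P .
$$

If $\delta(x,\lambda)>\varepsilon_P$, some outcome has $\Phi(u)>0$. By Lemma 2, its partition and the linking constraints with weights $\rho_s-y^d$ cut off $(x,\lambda)$. ∎

With one constraint per disjunct, each weight vector $\rho_s-y^d$ has at most two nonzero entries, so pairwise linking constraints suffice.

**Remark 2.** Theorem 1 places $C_P$ inside the convex hull relaxation of the enlarged disjuncts $F_l+[-\varepsilon_P,\varepsilon_P]^n$, with the same $\lambda$. This inclusion survives the addition of other constraints and branching on $\lambda$.

### 3.2 Special case: as many splits as disjuncts

When every disjunct can have its own block, sampling is unnecessary.

**Theorem 2.** *Every disjunction (1) with $k$ disjuncts satisfies $C_k=H$. For every $k\ge2$, there is a disjunction with $k$ disjuncts of one constraint each, and a point $(x,\lambda)\in C_{k-1}$, such that $x\notin\operatorname{conv}\bigcup_lF_l$.*

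*Proof.* Let $(x,\lambda)\in C_k$, and use the notation of (5). By Lemma 3(i), each $f_i$ is maximized at $u_i=v_i^{l(i)}$ for some $l(i)\in\mathcal D$. Group the variables by $l(i)$, and give block $l$ the vector $\rho_l=y^l$. Lemma 2 yields $0\ge\Phi(u)\ge\Phi(c)=\delta(x,\lambda)$. Hence $(x,\lambda)\in H$.

For the second claim, take variables $x_0,\dots,x_k\in[0,1]$, put $K=k(k+1)/2$, and let disjunct $l$ be

$$
Kx_0\le l\sum_{i=1}^kx_i-\frac{l(l-1)}2 .
$$

On the box, $\sum_{i=1}^k(l-i)x_i\le l(l-1)/2$. So every disjunct satisfies

$$
Kx_0\le\sum_{i=1}^ki\,x_i.\tag{6}
$$

For $t\in[0,1]$, define $z^l(t)$ by $z_i=1$ for $1\le i<l$, $z_l=t$, $z_i=0$ for $i>l$, and $Kz_0=l(l-1)/2+lt$. This point lies in $F_l$ and satisfies (6) with equality. Therefore

$$
\hat x=\frac1k\sum_lz^l(\tfrac12)+\frac1{2kK}\mathbf e_0
$$

violates (6). Let $\lambda=\frac1k\mathbf 1$.

A partition with at most $k-1$ blocks puts two indices $1\le i<j\le k$ together. Replace $z^i(\frac12)$ by $z^i(0)$, and replace $z^j(\frac12)$ by $z^j(1)-\frac{j-i-1}{2K}\mathbf e_0$, which lies in $F_j$. The average of the $k$ points is now $\hat x+(\mathbf e_j-\mathbf e_i)/(2k)$. This also shows that $\hat x_0\in[0,1]$, so $\hat x\in\mathcal X$. Since $a_i=a_j$, Lemma 1 applies. The partition was arbitrary, so $(\hat x,\lambda)\in C_{k-1}$. ∎

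## 4 Worst-case disjunctions

The proof of Theorem 1 uses very special partitions and few linking constraints. Nevertheless, all partitions and all linking constraints together give no better constant.

**Theorem 3.** *For every $P\ge1$ and $\eta>0$, there is a disjunction (1) with one constraint per disjunct, and a point $(\hat x,\lambda)\in C_P$, such that $\hat x$ has $\ell_\infty$ distance at least $\varepsilon_P-\eta$ from $\operatorname{conv}\bigcup_lF_l$.*

We first describe the disjunction. Take integers $k$ and $r$ with $P+1\le r\le k-P$. For each $r$-element subset of $\mathcal D$, create $Pk$ variables, and let $S_i$ be the subset belonging to variable $i$. Set

$$
n=Pk\binom kr,\qquad G=Pk\left(\binom{k-P}{r-1}-1\right),\qquad T=k!\,(nk+1).
$$

Call entry $(l,i)$ *large* if $l\notin S_i$. Give the large entries distinct exponents $w_{li}\in\{1,2,4,8,\dots\}$, and let $w_{li}=0$ for the other entries. Disjunct $l$ is

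$$
\sum_{i:\,l\notin S_i}T^{w_{li}}x_i-\sum_{i:\,l\in S_i}x_i\le-G.\tag{7}
$$

It contains the indicator vector of $\{i:l\in S_i\}$, since this set has $Pk\binom{k-1}{r-1}\ge G$ elements. Entry $(l,i)$ of $A$ has absolute value $T^{w_{li}}$.

Call a set of variables *rich* if every row of $A$ has at least $k$ large entries in it. Lemma 4 shows that in a rich block, small changes to $k$ variables can cancel the effect of all other variables on the block sums.

**Lemma 4.** *Every rich set $\mathcal I$ contains a set $B$ of $k$ variables such that the submatrix $A_B$ is nonsingular and $\|A_B^{-1}a_i\|_\infty\le1/(nk)$ for all $i\in\mathcal I\setminus B$.*

*Proof.* Give each injective map $\mu:\mathcal D\to\mathcal I$ the weight $\sum_lw_{l,\mu(l)}$. Let $\mu^*$ have the maximum weight $w^*$, and let $B$ be its image.

The map $\mu^*$ uses only large entries. Indeed, each row has at least $k$ large entries in $\mathcal I$, and the other rows occupy only $k-1$ columns. A row using an entry of exponent $0$ could therefore move to a large entry and increase the weight. By uniqueness of binary expansions, any map of weight $w^*$ uses the same $k$ large entries, so it equals $\mu^*$. All other maps have weight at most $w^*-1$.

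The permutation expansion of the determinant now gives

$$
|\det A_B|\ge T^{w^*}-k!\,T^{w^*-1}=nk\cdot k!\,T^{w^*-1}.
$$

For every other $k$-element set $B'\subseteq\mathcal I$, it gives $|\det A_{B'}|\le k!\,T^{w^*-1}$. Cramer's rule completes the proof. ∎

*Proof of Theorem 3.* Let $\hat x=\frac Pk\mathbf 1$ and $\lambda=\frac1k\mathbf 1$. Fix any partition $\pi$ with at most $P$ blocks. We show that $(\hat x,\lambda)\in R(\pi)$.

For each block that is not rich, select a row with fewer than $k$ large entries in that block. Let $L$ be the set of selected rows. A variable with $S_i\cap L=\emptyset$ has a large entry in every selected row. Consequently,

$$
\text{a block that is not rich contains fewer than $k$ variables with }S_i\cap L=\emptyset.\tag{8}
$$

Since $|L|\le P\le k-r$, some $r$-element subset avoids $L$. By (8), its $Pk$ variables cannot all lie in blocks that are not rich. So at least one block is rich, and $|L|\le P-1$.

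Next we define a point $z$ with the same block sums as $\hat x$. On blocks that are not rich, put $z_i=P/k$. In a rich block $\mathcal I$, choose $B$ by Lemma 4, call the variables of $\mathcal I\setminus B$ *free*, and put

$$
z_i=\frac rk\quad(i\in\mathcal I\setminus B),\qquad z_B=\frac Pk\mathbf 1-\frac{r-P}k\sum_{i\in\mathcal I\setminus B}A_B^{-1}a_i .
$$

Then $\sum_{i\in\mathcal I}a_i(z_i-\hat x_i)=0$ for every block $\mathcal I$. By Lemma 4, each variable that is not free has $P-1\le kz_i\le P+1$. Hence every variable satisfies $|S_i\cap L|\le kz_i\le r$.

To show that $z\in H(\lambda)$, define $z^l\in[0,1]^n$ by

$$
z^l_i=\begin{cases}0,&l\notin S_i,\\ 1,&l\in S_i\cap L,\\[2pt] \dfrac{kz_i-|S_i\cap L|}{r-|S_i\cap L|},&l\in S_i\setminus L.\end{cases}
$$

The average of these $k$ points is $z$. The point $z^l$ vanishes on the large entries of row $l$, so it satisfies (7) if $\sum_iz_i^l\ge G$.

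For $l\in L$, this sum is $Pk\binom{k-1}{r-1}\ge G$. For $l\notin L$, consider the variables with $l\in S_i$ and $S_i\cap L=\emptyset$. Their number is

$$
Pk\binom{k-1-|L|}{r-1}\ge Pk\binom{k-P}{r-1}=G+Pk .
$$

Each block contains at most $k$ of them that are not free, by (8) or because $|B|=k$. So at least $G$ of them are free, and each of those has $z_i^l=1$. Thus $z^l\in F_l$ for all $l$, and Lemma 1 gives $(\hat x,\lambda)\in R(\pi)$. Since $\pi$ was arbitrary, $(\hat x,\lambda)\in C_P$.

Finally, (7) implies $\sum_ix_i\ge G$ on every disjunct. Every point of the convex hull therefore has a coordinate of at least $G/n$, and its distance from $\hat x$ is at least

$$
\frac Gn-\frac Pk=\frac rk\prod_{j=1}^{P-1}\frac{k-r-j+1}{k-j}-\binom kr^{-1}-\frac Pk .
$$

As $k\to\infty$ with $r/k\to p\in(0,1)$, this tends to $p(1-p)^{P-1}$. The supremum over $p$ is $\varepsilon_P$. ∎

Theorems 1 and 3 together give the main result.

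**Corollary 1.** *For every $P\ge1$, over all disjunctions (1) satisfying Assumption 1,*

$$
\sup\ \max_{(x,\lambda)\in C_P}\delta(x,\lambda)=\frac{(P-1)^{P-1}}{P^P}.
$$

*The value is unchanged if $\delta$ is replaced by the distance from $x$ to $\operatorname{conv}\bigcup_lF_l$, if each disjunct has only one constraint, or if the formulations are strengthened as in Remark 1.*

### 4.1 The role of the linking constraints

Our linking constraints extend those of [9] in two ways: they join different disjuncts, and they have arbitrary weights. Neither extension suffices alone.

Call (2) *restricted* if it contains the bounds, all linking constraints within a disjunct, and all linking constraints with $\rho=\pm\mathbf e_q\pm\mathbf e_{q'}$ for any two rows. Proportional block sums may also share one auxiliary variable, as in [9, Remark 1].

**Proposition 1.** *For all $P$, $n$ and $k\ge2$, there is a disjunction (1) and a point feasible for every restricted formulation with at most $P$ blocks, whose $x$-part has distance at least $1-4/k-2P/n$ from the convex hull. Hence the restricted closure has worst-case error $1$ for every $P$.*

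*Proof.* Let $\kappa_l=(4k)^l$ and $a_{li}=\kappa_l\big(1+\frac{li}{kn}\big)\in[\kappa_l,2\kappa_l]$. Let disjunct $l$ be

$$
\sum_ia_{li}x_i\le2\kappa_l(P+n/k).
$$

Then $\sum_ix_i\le2(P+n/k)$ on the convex hull. Put $\theta_{ld}=1/k$ if $l=d$, and $\theta_{ld}=1-1/k$ otherwise. The number $\xi=\frac1k\sum_d\theta_{ld}$ does not depend on $l$ and is at least $1-2/k$. So $\hat x=\xi\mathbf 1$ has the claimed distance. Take $\lambda=\frac1k\mathbf 1$.

Given a partition, let $\bar\alpha^l_s=\sum_{i\in\mathcal I_s}a_{li}$. Set $\nu^l_{s,d}=\xi\bar\alpha^l_s/k$ if $|\mathcal I_s|=1$, and $\nu^l_{s,d}=\theta_{ld}\bar\alpha^l_s/k$ otherwise. The equations and bounds of (2) hold. There are at most $P$ singletons, so $k\sum_s\nu^l_{s,l}\le2\kappa_lP+2\kappa_ln/k$, which is the second line of (2).

For a singleton $\{i\}$ we have $\nu_{s,d}=\lambda_d\,\xi\,a_i$. This satisfies every linking constraint and is consistent with sharing a variable.

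On a larger block no two rows are proportional, because the minor on rows $l,l'$ and columns $i,i'$ equals $\kappa_l\kappa_{l'}(l-l')(i-i')/(kn)$. So no variables are shared. Linking within a disjunct only repeats the bounds, as each disjunct has one row. It remains to check $\rho=\sigma\mathbf e_l\pm\mathbf e_{l'}$ with $\sigma=\pm1$ and $l>l'$. Since $2\bar\alpha^{l'}_s\le\bar\alpha^l_s/k$,

$$
k\rho^\top\nu_{s,d}\le U_s(\sigma\mathbf e_l)-\bar\alpha^l_s/k+\bar\alpha^{l'}_s\le U_s(\sigma\mathbf e_l)-\bar\alpha_s^{l'}\le U_s(\rho).
$$

Letting $k,n\to\infty$ proves the last statement. ∎

## 5 Beyond linear disjuncts

With convex separable constraints, the $n$-split formulation generally differs from the convex hull [9]. Our upper bounds then describe convergence to the $n$-split relaxation.

Let $\mathcal X$ be any compact convex set. List the distinct univariate convex terms of the constraints as $h=(h_1,\dots,h_q)$, scaled so that their bounds over $\mathcal X$ are $0$ and $1$. Disjunct $l$ reads $A^lh(x)\le b^l$, where $a_j\ge0$ unless $h_j$ is affine. Let $H$ and $\delta$ refer to the linear disjunction with constraints $A^lt\le b^l$ over $t\in[0,1]^q$. With one auxiliary variable per term, the $n$-split relaxation is

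$$
R_{\rm full}=\{(x,\lambda):x\in\mathcal X,\ \exists\,t\ge h(x)\text{ with }(t,\lambda)\in H\text{ and }t_j=h_j(x)\text{ for affine }h_j\}.
$$

We partition the terms, replace the first equation of (2) by the convex constraints $\alpha_s\ge\sum_{j\in\mathcal I_s}a_jh_j(x)$, and define $C_P$ as before. Each constraint is still split into at most $P$ parts. If each variable carries one term, this is a partition of the variables.

**Corollary 2.** *Every $(x,\lambda)\in C_P$ satisfies $\delta(h(x),\lambda)\le\varepsilon_P$, and $C_k=R_{\rm full}$.*

*Proof.* The vectors $\rho_s$ in Theorem 1 and in the first part of Theorem 2 are nonnegative. For such vectors, $\rho_s^\top\sum_{j\in\mathcal I_s}a_jh_j(x)\le\rho_s^\top\alpha_s$, so Lemma 2 holds with $h(x)$ in place of $x$. Both proofs therefore apply to $h(x)\in[0,1]^q$. They give the error bound and $C_k\subseteq R_{\rm full}$.

Conversely, let $t$ certify that $(x,\lambda)\in R_{\rm full}$. For any partition, Lemma 1 gives a solution with $\alpha_s=\sum_{j\in\mathcal I_s}a_jt_j\ge\sum_{j\in\mathcal I_s}a_jh_j(x)$. ∎

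## 6 Computational considerations

We return to linear disjunctions. For rational data, the partition in Theorem 1 can be found in deterministic polynomial time. Linear programming gives $c$ and the multipliers $y^d$. If $P\ge k$, use the construction of Theorem 2. Otherwise, fix $l_1,\dots,l_{P-1}$ one at a time without decreasing the conditional expectation of $\Phi(u)$. Each such expectation is computed by sorting the $k$ values $f_i(v_i^d)$ for every $i$. The linear program is as large as the convex hull formulation, so this procedure is no cheaper than separating from $H$.

A modeler usually wants one partition per disjunction. Consider a mixed-integer linear program in $x\in[0,1]^n$ with $N$ disjunctions (1), where disjunction $j$ has $k_j$ terms and binary variables $\lambda^j$. Let the remaining constraints define a polyhedron $Q$ in $(x,\lambda^1,\dots,\lambda^N)$. Splitting every disjunction fully uses $Nn$ blocks. Theorem 4 shows that the term $n$ is needed only once for the whole model. Similar counting arguments give small sufficient partitions for precedence-constrained and stochastic linear programs [4, 13].

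**Theorem 4.** *Suppose the convex hull relaxation of the model is feasible. For every linear objective, there are partitions $\pi_1,\dots,\pi_N$ with*

$$
\sum_{j=1}^N|\pi_j|\le n+2\sum_{j=1}^Nk_j
$$

*such that formulating disjunction $j$ by (2), with at most $k_j|\pi_j|$ linking constraints, gives the same bound as the convex hull relaxation.*

*Proof.* By linear programming duality, the optimal bound on the objective is the sum of an inequality valid for $Q$ and inequalities

$$
(c^j)^\top x\le\sum_d\gamma_{jd}\lambda^j_d\qquad(j=1,\dots,N),\tag{9}
$$

each valid for the set $H$ of its disjunction. By (3), we can choose multipliers $y^{j,d}$, with associated $v^{j,d}$ and $M_{jd}$, such that $M_{jd}(c^j)\le\gamma_{jd}$.

For each pair $(j,i)$, the numbers $v_i^{j,1},\dots,v_i^{j,k_j}$ cut the real line into closed intervals and two closed half-lines. Choose one of these, $J_{ji}$, containing $c_i^j$. The functions $M_{jd}$ are affine on the product of the $J_{ji}$. Consider the polyhedron of all $(u^1,\dots,u^N)$ in this product with

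$$
\sum_ju^j=\sum_jc^j,\qquad M_{jd}(u^j)=M_{jd}(c^j)\quad\forall j,d .
$$

It is nonempty and contains no line, so it has a vertex $u$. There are $n+\sum_jk_j$ equations, so at most that many coordinates $u_i^j$ lie in the interior of $J_{ji}$.

For each such coordinate, make $\{i\}$ a block of $\pi_j$. A singleton always admits a vector $\rho_s$ as required in Lemma 2. Every other coordinate equals $v_i^{j,d}$ for some $d$. Group those variables by $d$, and use $\rho_s=y^{j,d}$. This adds at most $k_j$ blocks to $\pi_j$, which gives the stated total.

By Lemma 2, the formulation of disjunction $j$ implies $(u^j)^\top x\le\sum_d\gamma_{jd}\lambda_d^j$. These inequalities have the same sum as (9), so they prove the same bound. The bound cannot be stronger, because each formulation contains its set $H$. ∎

The term $n$ cannot be removed. In (ex-1), the maximum of $\sum_ix_i-n\lambda_2$ is $0$ over $H$, but it is positive for every partition with fewer than $n$ blocks.

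**Remark 3.** A ReLU network with $n_0$ inputs and $N$ neurons has $n=n_0+N$ and $k_j=2$. For any linear objective, an average of $5+n_0/N$ blocks per neuron therefore attains the bound given by the convex hull of every neuron. For the networks of [9] with 784 inputs and two hidden layers of 50 neurons, this is at most 1,284 blocks. Full splitting uses one block for each of the 41,700 weights. The partitions depend on the objective, and the guarantee concerns the root relaxation.

## 7 Conclusions

We determined the strength of each level of the $P$-split hierarchy when the partition and the linking constraints may be chosen freely. For linear disjunctions over a box, the worst-case error at level $P$ is exactly $(P-1)^{P-1}/P^P$, and it vanishes once $P$ reaches the number of disjuncts. With general linking constraints, the need for $n$ splits therefore comes from committing to one partition. Even then, for a fixed objective, that cost is shared by all disjunctions of a model.

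The instances in Theorem 3 have very large coefficients, and we do not know whether bounded coefficients permit a faster rate. We have also not tested the partitions numerically. The proofs suggest grouping variables by dual multipliers and linking constraints across disjuncts, and it remains to be seen whether cheap approximate multipliers make this effective in branch-and-bound.
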